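# Finite-Time Analysis of Parallel Waste-Free Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Waste-free sequential Monte Carlo (SMC) runs $M$ Markov chains of length $P$ in parallel and keeps all $MP$ states. Resampling makes the chains dependent, and Le Fay, Chopin and Vihola (2026) asked whether the finite-sample variance is nevertheless of order $1/(MP)$. We settle this question by backtracking the error through earlier rounds of the sampler, which has the structure of a federated algorithm. Assuming a spectral gap $\gamma$ and bounded $\chi^2$ divergence between consecutive targets, we determine the worst-case mean squared error up to constants when the parameters are polynomially related. It is of order $1/(\gamma MP)$ if and only if $M\lesssim(\gamma P)^4/\log^3(\gamma P)$. With bounded weights, the speedup holds for every $M$, with sub-Gaussian tails. We also show that the usual estimate of the normalizing constant over $T$ rounds reaches relative error $\varepsilon$ with $O(T^2/(\gamma\varepsilon^2))$ Markov steps.

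## 1 Introduction

SMC samplers (Del Moral et al., 2006) approximate a sequence of distributions by reweighting, resampling and moving particles. A typical use is Bayesian model comparison, where the sequence leads from a prior to a posterior and the normalizing constant is the model evidence. The waste-free sampler of Dau and Chopin (2022) resamples $M$ points, runs a chain of length $P$ from each, and retains every state visited.

The $M$ chains can run on separate processors, while the $P$ steps are sequential. A user with a fixed budget therefore wants $M$ large and $P$ small. The finite-sample analysis of Le Fay et al. (2026) essentially treats $M$ as a constant. Their Section 7.2 asks how concentration scales jointly in $M$ and $P$, and whether a variance rate of $1/(MP)$ can replace $1/P$.

Our starting point is that this sampler has the structure of a federated algorithm. Each chain is an agent, its Markov steps are local updates, and resampling is aggregation at a server. Zhang et al. (2024) proved a linear speedup for federated SARSA, in which the server also couples the agents' trajectories. They *backtrack* to an earlier time and split the error into two parts. One is a conditional variance, which is divided by the number of agents. The other is a conditional bias, which they show is of higher order. A similar split for SMC raises three difficulties.

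- *No burn-in.* The starting points are among the retained states, so an error in one round survives into the next.
- *Mixing only in $L^2$.* The federated analysis uses uniform mixing in total variation. A spectral gap gives no uniform control of a chain started from a resampled point.
- *Unbounded weights.* Each round of backtracking multiplies the test function by an importance weight. After two rounds, it may have infinite variance.

**Table 1:** Analyses of SMC samplers.

| Work | Waste-free | Finite-time | Speedup in $M$ | Sharp range of $M$ |
|---|---|---|---|---|
| Dau and Chopin (2022) | ✓ | ✗ | Asymptotic | ✗ |
| Marion et al. (2023) | ✗ | ✓ | n/a | n/a |
| Le Fay et al. (2026) | ✓ | ✓ | ✗ | ✗ |
| **This paper** | ✓ | ✓ | ✓ | ✓ |

The question we study is the following.

> *For how many parallel chains does the error of waste-free SMC fall as though the chains were independent?*

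Our contributions are:

- *Linear speedup.* The mean squared error is $O(1/(\gamma MP))+\widetilde O((\gamma P)^{-5})$ (Corollary 1). We also give concentration bounds that improve with $M$ (Theorem 3).
- *Normalizing constants.* We bound the error of the usual product estimator for all $M$ and $P$, with no logarithmic factors (Theorem 4).
- *Exact joint scaling.* Matching lower bounds show where the speedup ends and how the error decays beyond that point (Theorem 5 and Corollary 2).

## 2 Related Work

**Finite-sample theory of SMC.** Unbiasedness and the martingale decomposition of particle errors are classical (Del Moral, 2004). Schweizer (2012) and Eberle and Marinelli (2013) derived error bounds from $L^p$ stability of Feynman–Kac propagators, under boundedness conditions on the weights. Marion et al. (2018, 2023) analyzed standard SMC by showing inductively that resampled particles form a warm start. Lemma 4 adapts that idea to a sampler that keeps its unmixed states. For waste-free SMC, Dau and Chopin (2022) proved central limit theorems. The closest work is Le Fay et al. (2026), which gives finite-sample bounds and poses our question.

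**Linear speedup under Markovian sampling.** Khodadadian et al. (2022) proved linear speedups for federated reinforcement learning with fixed behavior policies. Zou et al. (2019) compared single-agent SARSA with a virtual trajectory whose policy is frozen. Zhang et al. (2024) combined such backtracking with variance reduction across agents. Our error decomposition resembles theirs, although their estimates do not apply under our assumptions.

## 3 Preliminaries

### 3.1 Targets and Kernels

Let $\pi_0,\dots,\pi_T$, with $T\ge1$, be probability measures on a common space, with positive density ratios $g_t=d\pi_t/d\pi_{t-1}$. We can sample from $\pi_0$ and evaluate $G_t=z_tg_t$, where $z_t>0$ is unknown. We wish to estimate $\pi_T(f)$ and $Z=\prod_{t=1}^Tz_t$.

**Assumption 1 (Spectral gap).** Each Markov kernel $K_t$ leaves $\pi_t$ invariant. For some $\gamma\in(0,1]$,
$$\|K_t\varphi\|_{L^2(\pi_t)}\le(1-\gamma)\|\varphi\|_{L^2(\pi_t)}\quad\text{whenever }\pi_t(\varphi)=0.$$

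**Assumption 2 (Overlap).** For every $t\ge1$, $\pi_{t-1}(g_t^2)\le2$. Equivalently, $\chi^2(\pi_t\|\pi_{t-1})\le1$.

The kernels need not be reversible. Targets and kernels are fixed in advance.

### 3.2 Effective Sample Sizes

For a confidence parameter $\delta\in(0,1]$, write
$$N=MP,\qquad m=\gamma P,\qquad n=\gamma MP,\qquad L=\log(32TN^2/\delta).$$
Thus $m$ is the effective length of one chain, and $n=mM$. Statements about mean squared error use $\delta=1$. The letters $c,C$ denote positive absolute constants, and a subscript shows any further dependence.

## 4 Algorithm

**Local update.** In round $t$, each agent independently draws a starting point from a measure $\nu_t$ held by the server. It then runs $K_t$.

**Server side aggregation.** The server pools all $N$ states and reweights them to form $\nu_{t+1}$.

**Algorithm 1 (Waste-free SMC; Dau and Chopin, 2022).** Set $\nu_0=\pi_0$. For $t=0,\dots,T$:

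1. Each agent $i\le M$ draws $X^{(i)}_{t,0}\sim\nu_t$, and then $X^{(i)}_{t,p}\sim K_t(X^{(i)}_{t,p-1},\cdot)$ for $1\le p<P$.
2. Let $\eta_t$ be the empirical measure of these $N$ states.
3. If $t<T$, set $\nu_{t+1}(\varphi)=\eta_t(G_{t+1}\varphi)/\eta_t(G_{t+1})$.

Return $\eta_T(f)$ and $\widehat Z=\prod_{t=1}^T\eta_{t-1}(G_t)$.

The usual initialization with $N$ independent draws is the case $K_0(x,\cdot)=\pi_0$. All our lower bounds use it.

## 5 Analysis

Assumptions 1 and 2 hold throughout, and $|f|\le1$. We first bound how an error passes through one round. We then give the finite-time bounds and show that they are sharp.

### 5.1 Perturbation across One Round

Let $A_t=\frac1P\sum_{p=0}^{P-1}K_t^p$ and $q_j=2^j/(2^j-1)$, so that $q_0,q_1,q_2,q_3=\infty,2,\frac43,\frac87$.

**Theorem 1 (Perturbation bound).** *Let $j\ge1$ and $\pi_t(\psi)=0$. Then $\varphi=g_t\psi$ has mean zero under $\pi_{t-1}$, and*
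$$\|\varphi\|_{L^{q_j}(\pi_{t-1})}\le\sqrt2\,\|\psi\|_{L^{q_{j-1}}(\pi_t)},\qquad
\|A_{t-1}\varphi\|_{L^{q_j}(\pi_{t-1})}\le\frac{2^j}{m}\|\varphi\|_{L^{q_j}(\pi_{t-1})}.$$

Each round of backtracking gains a factor $1/m$ and loses some integrability. The balance is measured by
$$r_j=n\,(m^{j-1}n)^{-q_j};\qquad r_1=n^{-1},\quad r_2=n^{-1/3}m^{-4/3},\quad r_3=n^{-1/7}m^{-16/7}.$$

### 5.2 Finite-Time Error and Linear Speedup

**Theorem 2 (Mean squared error).** *If $m\ge64L$, then for every integer $k\ge1$,*
$$\mathbb E\,|\eta_T(f)-\pi_T(f)|^2\le\frac Cn+C_k\frac{L^2}{m^2}\Big(\sum_{j=1}^kr_j+m^{-k}\Big).$$

**Corollary 1 (Linear speedup).** *If $\gamma P\ge64L$, then*
$$\mathbb E\,|\eta_T(f)-\pi_T(f)|^2\le C\Big(\frac1{\gamma MP}+\frac{L^3}{(\gamma P)^5}\Big).$$

**Theorem 3 (Concentration).** *If $m\ge64L$, then with probability at least $1-\delta$,*
$$|\eta_T(f)-\pi_T(f)|\le C\sqrt{\frac{\log(2/\delta)}{\gamma MP}}+\frac{CL}{\gamma P}.$$
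*If also $g_t\le\kappa$ for all $t$ and $m\ge\max\{24\kappa L,L^2\}$, the second term can be dropped.*

**Theorem 4 (Normalizing constant).** *For all $M,P\ge1$ and $\varepsilon\in(0,1]$,*
$$\Pr\big(|\widehat Z/Z-1|>\varepsilon\big)\le\frac{108\,T}{\gamma MP\,\varepsilon^2}+\frac{24\,T}{(\gamma P)^2\varepsilon}.$$

**Parallel depth.** A variance rate of $1/(\gamma P)$ calls for chains of length $\varepsilon^{-2}/\gamma$ to reach root mean squared error $\varepsilon$. By Corollary 1, length $\widetilde O(\varepsilon^{-2/5}/\gamma)$ suffices with the same total budget. With bounded weights, length $\widetilde O(\kappa/\gamma)$ suffices.

**Cost of the evidence.** Theorem 4 gives success probability $3/4$ once $n\ge864T/\varepsilon^2$ and $m\ge14\sqrt{T/\varepsilon}$. The total cost is $O(T^2/(\gamma\varepsilon^2))$ Markov steps. This is the classical sample count for a product estimator with independent samples (Dyer and Frieze, 1991), multiplied by $1/\gamma$.

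### 5.3 Limits of the Speedup

**Theorem 5 (Lower bounds).** *Let $m\ge4$. Each statement below holds for some finite instance with reversible kernels that satisfies Assumptions 1 and 2. In (a) and (b), $f$ is an indicator.*

*(a) The mean squared error is at least $1/(32n)$.*

*(b) Let $j\ge1$, $T>j$, $\gamma\le1/10$, $n\ge m^{2^j-j}$ and $m\ge\max\{C_j,\log n\}$. With probability at least $c_jr_j$, the conditional mean of $\eta_T(f)-\pi_T(f)$ given the earlier rounds is at least $c_j(\log n)/m$.*

*(c) If $T^3\ge Cm^4n$, then $\Pr(\widehat Z/Z\le1/2)\ge1/2$.*

Let $\mathcal R$ be the supremum of the mean squared error over all admissible targets, kernels and $|f|\le1$, for given $M,P,T,\gamma$.

**Corollary 2 (Exact joint scaling).** *Fix an integer $k$. If $\gamma\le1/10$, $T>k$, $MPT\le m^k$ and $m\ge C_k$, then, up to constants depending only on $k$,*
$$\mathcal R\asymp\frac1n+\frac{\log^2m}{m^2}\max_{j\ge1}r_j.$$
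*In particular, $\mathcal R=O(1/(\gamma MP))$ if and only if $M=O(m^4/\log^3m)$.*

The first four regimes are as follows.

| Number of chains | Order of $\mathcal R$ |
|---|---|
| $M\le m^4/\log^3m$ | $m^{-1}M^{-1}$ |
| $m^4/\log^3m\le M\le m^4$ | $m^{-11/3}M^{-1/3}\log^2m$ |
| $m^4\le M\le m^{11}$ | $m^{-31/7}M^{-1/7}\log^2m$ |
| $m^{11}\le M\le m^{26}$ | $m^{-79/15}M^{-1/15}\log^2m$ |

**Sharpness of concentration.** Take $j=1$ in Theorem 5(b). A variable bounded above by one with mean at least $x$ exceeds $x/2$ with probability at least $x/2$. The error therefore exceeds $c(\log n)/m$ with probability at least $c/n^2$. So at $\delta=n^{-3}$, in the regime of Corollary 2, the second term in Theorem 3 has the right order. A purely sub-Gaussian bound at that confidence holds exactly when $M=O(m/\log m)$.

**Sharpness for the evidence.** At constant accuracy and budget $n=O(T)$, Theorem 5(c) forces $m\gtrsim\sqrt T$. This is the chain length required by Theorem 4.

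### 5.4 Proof Sketch: Error Decomposition

Backtracking through $k$ aggregations gives
$$\text{error}=\text{fresh noise}+\sum_{j=1}^k\text{noise inherited from round }T-j+\text{remainder}.$$

*Fresh noise.* Given the last aggregation, the agents are independent, so the variance is divided by $M$. To use the spectral gap, we show that the mean of $\nu_t$ on a good event is at most $4\pi_t$.

*Inherited noise.* The noise from round $T-j$ also averages over agents. However, Theorem 1 controls only its $q_j$-th moment, and this produces $r_j$.

*Remainder.* The last term does not average over agents, but it has been contracted $k$ times.

The lower bound runs this mechanism forward. One chain visits a very rare state. Successive reweightings then amplify that visit faster than the chains dilute it.

## 6 Conclusion

Waste-free SMC attains the variance rate $1/(\gamma MP)$ for up to about $(\gamma P)^4$ chains. Under $\chi^2$ overlap alone, this range is the largest possible. Our results assume multinomial resampling and do not cover targets or kernels tuned from the particles.

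## References

- H.-D. Dau and N. Chopin. Waste-free sequential Monte Carlo. *JRSS B*, 2022.
- P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.
- P. Del Moral, A. Doucet and A. Jasra. Sequential Monte Carlo samplers. *JRSS B*, 2006.
- M. Dyer and A. Frieze. Computing the volume of convex bodies: a case where randomness provably helps. *Proc. Symposia in Applied Mathematics*, 1991.
- A. Eberle and C. Marinelli. Quantitative approximations of evolving probability measures and sequential Markov chain Monte Carlo methods. *PTRF*, 2013.
- J. Fan, B. Jiang and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *JMLR*, 2021.
- S. Khodadadian, P. Sharma, G. Joshi and S. T. Maguluri. Federated reinforcement learning: linear speedup under Markovian sampling. *ICML*, 2022.
- Y. Le Fay, N. Chopin and M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352, 2026.
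- J. Marion, J. Mathews and S. C. Schmidler. Finite sample $L_2$ bounds for sequential Monte Carlo and adaptive path selection. arXiv preprint, first version 2018.
- J. Marion, J. Mathews and S. C. Schmidler. Finite-sample complexity of sequential Monte Carlo estimators. *Annals of Statistics*, 2023.
- N. Schweizer. Non-asymptotic error bounds for sequential MCMC and stability of Feynman–Kac propagators. arXiv preprint, 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- M. J. Wainwright. *High-Dimensional Statistics*. Cambridge, 2019.
- C. Zhang, H. Wang, A. Mitra and J. Anderson. Finite-time analysis of on-policy heterogeneous federated reinforcement learning. *ICLR*, 2024.
- S. Zou, T. Xu and Y. Liang. Finite-sample analysis for SARSA with linear function approximation. *NeurIPS*, 2019.

# Appendix

## A Organization of Appendix

Appendices B and C collect notation and preliminary lemmas, and Appendix D proves Theorem 1. Appendix E bounds the terms of the error decomposition. Appendices F–H prove the upper bounds, Appendix I proves the lower bounds, and Appendix J derives the corollaries.

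## B Notation

Let $\mathcal F_t$ be generated by rounds $0,\dots,t$, with $\mathcal F_{-1}$ trivial. Then $\nu_t$ is $\mathcal F_{t-1}$-measurable. Define
$$\xi_t(\varphi)=\eta_t(\varphi)-\nu_t(A_t\varphi),\qquad W_t=\prod_{s=1}^t\eta_{s-1}(g_s).$$
The fresh noise $\xi_t(\varphi)$ has mean zero given $\mathcal F_{t-1}$. Also $W_0=1$ and $W_T=\widehat Z/Z$.

When the round is clear, we drop its index and take norms under its target $\pi$. Write $\bar\varphi=\varphi-\pi(\varphi)$. For a $K$-chain $(Y_p)$, let
$$S_\varphi=\frac1P\sum_{p=0}^{P-1}\bar\varphi(Y_p),\qquad V_\varphi(x)=\mathbb E_xS_\varphi^2.$$
Finally, set $\tau=\lceil L/\gamma\rceil$. Note that $L\ge3$ and $\tau/P\le(L+1)/m$.

## C Preliminary Lemmas

**Lemma 1 (A single chain).**

*(a) For $\varphi\in L^2$, we have $\|A\bar\varphi\|_2\le\|\bar\varphi\|_2/m$ and $\pi(V_\varphi)\le2\|\bar\varphi\|_2^2/m$.*

*(b) If $|\varphi|\le1$, then $\mathbb E_\pi e^{sS_\varphi}\le e^{s^2/m}$ for all real $s$.*

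*(c) If $|\varphi|\le1$, then $\pi(|A\bar\varphi|>3L/m)\le e^{-2L}$. The same holds for the adjoint $A^*$.*

*Proof.* For (a), sum the geometric bounds $\|K^p\bar\varphi\|_2\le(1-\gamma)^p\|\bar\varphi\|_2$ and the corresponding covariance bounds.

Part (b) follows from Fan et al. (2021, Theorem 1). For a stationary chain whose kernel has norm $\lambda<1$ on mean-zero functions in $L^2$, and for $\varphi$ with values in $[a,b]$, that theorem gives
$$\log\mathbb E\exp\Big(s\sum_{p<P}\bar\varphi(Y_p)\Big)\le\frac{1+\lambda}{1-\lambda}\cdot\frac{P(b-a)^2s^2}{8}.$$

For (c), the terms with $p<\tau$ contribute at most $2(L+1)/m$ to $|A\bar\varphi|$. The remaining part has $L^2$ norm at most $e^{-L}/m$. By Chebyshev's inequality, it exceeds $1/m$ in absolute value on a set of measure at most $e^{-2L}$. Now use $2L+3\le3L$. The adjoint $K^*$ is a Markov operator with the same norm on mean-zero functions, so the argument applies to it too. ∎

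**Lemma 2 (Unbiasedness).** *For every $h\ge0$, $\mathbb E[W_t\nu_t(h)]=\pi_t(h)$.*

*Proof.* We have $W_t\nu_t(h)=W_{t-1}\eta_{t-1}(g_th)$. Its conditional mean given $\mathcal F_{t-2}$ is $W_{t-1}\nu_{t-1}(A_{t-1}(g_th))$. Apply induction and invariance. ∎

Since $W_t>0$, it follows that $\nu_t(\varphi)$ and $\eta_t(\varphi)$ are almost surely well defined for $\varphi\in L^1(\pi_t)$.

## D Proof of Theorem 1

First, $\pi_{t-1}(g_t\psi)=\pi_t(\psi)=0$. The conjugate exponent of $q_j$ is $2^j$. By Cauchy–Schwarz and Assumption 2, any function $u$ satisfies
$$\pi_t\big(|u|^{2^{j-1}}\big)\le\sqrt2\;\pi_{t-1}\big(|u|^{2^j}\big)^{1/2}.$$
Hölder's inequality then gives
$$|\pi_{t-1}(\varphi u)|=|\pi_t(\psi u)|\le\sqrt2\,\|\psi\|_{L^{q_{j-1}}(\pi_t)}\|u\|_{L^{2^j}(\pi_{t-1})}.$$
The first bound follows by duality.

For the second, let $\Pi h=\pi_{t-1}(h)$. The operator $K_{t-1}^p-\Pi$ has norm at most $2$ on $L^1$ and at most $(1-\gamma)^p$ on $L^2$. Put $\theta=2^{1-j}\le1$. By the Riesz–Thorin theorem, its norm on $L^{q_j}$ is at most $2(1-\gamma)^{\theta p}\le2(1-\theta\gamma)^p$. Averaging over $p$ gives $2/(\theta\gamma P)=2^j/m$. ∎

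## E Key Lemmas

Lemma 3 holds for all $M,P$. Lemmas 4–6 assume $m\ge64L$.

### E.1 Fresh Noise

**Lemma 3.** *We have*
$$\mathbb E[\xi_t(\varphi)^2\mid\mathcal F_{t-1}]\le\frac{\nu_t(V_\varphi)}M,\qquad
\mathbb E[\,|\xi_t(\varphi)|\mid\mathcal F_{t-1}]\le2\nu_t(A_t|\varphi|).$$

*Proof.* Given $\mathcal F_{t-1}$, the noise is the centered average of $M$ independent copies of $S_\varphi$ with initial law $\nu_t$. This gives the first bound. The second is the triangle inequality. ∎

### E.2 Warm Start

**Lemma 4.** *There are decreasing events $\mathcal E_t\in\mathcal F_{t-1}$ with $\Pr(\mathcal E_T^c)\le\delta/(4N)$ such that*
$$\mathbb E[1_{\mathcal E_t}\nu_t(h)]\le4\pi_t(h)\quad\text{for all }h\ge0,\tag{1}$$
*and $\eta_{t-1}(g_t)\ge1/2$ on $\mathcal E_t$ for $t\ge1$.*

*Proof.* Let $\mathcal E_0$ be the whole space, and suppose (1) holds at $t$. The measure $\mathbb E[1_{\mathcal E_t}\nu_t]$ has a density $u\in[0,4]$ with $\pi_t(u)\le1$. Hence $\mathbb E[1_{\mathcal E_t}\eta_t]$ has density $A_t^*u\le4$. By Lemma 1(c), $A_t^*u\le1+12L/m\le2$ outside a deterministic set $B$ with $\pi_t(B)\le e^{-2L}$. Define
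$$\mathcal E_{t+1}=\mathcal E_t\cap\{\eta_t(B)=0\}\cap\{\eta_t(g_{t+1})\ge1/2\}.$$
For $h\ge0$,
$$\mathbb E[1_{\mathcal E_{t+1}}\nu_{t+1}(h)]\le2\,\mathbb E[1_{\mathcal E_t}\eta_t(g_{t+1}h1_{B^c})]\le4\pi_t(g_{t+1}h)=4\pi_{t+1}(h).$$

It remains to bound the probability removed at this step. Markov's inequality gives $\Pr(\mathcal E_t,\ \eta_t(B)>0)\le4Ne^{-2L}$.

Next, $(g-2)_+\le g^2/8$, so $\pi_t(\min\{g_{t+1},2\})\ge3/4$. Apply Lemma 1(b) to $\min\{g_{t+1},2\}-1$. The average of $g_{t+1}$ along a stationary chain falls below $1/2$ with probability at most $e^{-m/64}\le e^{-L}$. By (1), each agent's path law restricted to $\mathcal E_t$ is at most four times the stationary path law. A union bound gives $\Pr(\mathcal E_t,\ \eta_t(g_{t+1})<1/2)\le4Me^{-L}$.

Summing over rounds, $\Pr(\mathcal E_T^c)\le8NTe^{-L}=\delta/(4N)$. ∎

Lemmas 1(a), 3 and 4 together give
$$\mathbb E[1_{\mathcal E_t}\xi_t(\varphi)^2]\le8\|\varphi\|_2^2/n,\qquad
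\mathbb E[1_{\mathcal E_t}|\xi_t(\varphi)|]\le8\|\varphi\|_1.\tag{2}$$

### E.3 Backtracking

**Lemma 5.** *If $|\psi_0|\le1$ and $\pi_T(\psi_0)=0$, then*
$$\mathbb E[1_{\mathcal E_T}\nu_T(\psi_0)^2]\le C_k\Big(\sum_{j=1}^kr_j+m^{-k}\Big).$$

*Proof.* Let $k'=\min\{k,T\}$. For $1\le j\le k'$, define $\varphi_j=g_{T-j+1}\psi_{j-1}$ and $\psi_j=A_{T-j}\varphi_j$. By Theorem 1, both have mean zero under $\pi_{T-j}$, and
$$\|\varphi_j\|_{q_j}\le C_jm^{-(j-1)},\qquad\|\psi_j\|_{q_j}\le C_jm^{-j}.\tag{3}$$
On $\mathcal E_T$,
$$|\nu_{T-j+1}(\psi_{j-1})|\le2|\eta_{T-j}(\varphi_j)|\le2|\xi_{T-j}(\varphi_j)|+2|\nu_{T-j}(\psi_j)|.$$
Iterating gives
$$|\nu_T(\psi_0)|\le\sum_{j=1}^{k'}2^j|\xi_{T-j}(\varphi_j)|+2^{k'}|\nu_{T-k'}(\psi_{k'})|.\tag{4}$$

Let $\ell(x)=\min\{1,x^2\}$. Then $\sqrt\ell$ is subadditive and $\ell(x)\le|x|$. For $q\in[1,2]$, split $\varphi=\varphi'+\varphi''$ with $\varphi'=\varphi1\{|\varphi|\le n\}$. By (2),
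$$\mathbb E[1_{\mathcal E_t}\ell(\xi_t(\varphi))]\le16\|\varphi'\|_2^2/n+16\|\varphi''\|_1\le16\,n^{1-q}\|\varphi\|_q^q.\tag{5}$$

Since $|\psi_0|\le1$, we have $\nu_T(\psi_0)^2=\ell(\nu_T(\psi_0))$. Apply $\ell$ to (4) and take expectations on $\mathcal E_T\subseteq\mathcal E_{T-j}$. By (3) and (5), the $j$-th term contributes at most $C_kn^{1-q_j}m^{-(j-1)q_j}=C_kr_j$.

If $k'=T$, the last term vanishes because $\nu_0=\pi_0$. Otherwise, (1) and (3) bound its contribution by $C_k\|\psi_k\|_1\le C_km^{-k}$. ∎

### E.4 Virtual Trajectories

**Lemma 6.** *Let $|\varphi|\le1$ and $0\le t\le T$. There is a deterministic function $\psi$ with $\pi_t(\psi)=0$ and $|\psi|\le6L/m$ such that, for every $u\ge1$,*
$$|\eta_t(\bar\varphi)-\nu_t(\psi)|\le C\sqrt{\frac un}+\frac{CL}m\min\Big\{1,\sqrt{\frac uM}\Big\}$$
*on $\mathcal E_t$, except on an event of probability at most $4e^{-u}+8Me^{-2L}$.*

*Proof.* We use two standard facts.

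- If $\mathbb Ee^{sS}\le e^{s^2\sigma^2/2}$ for all $s$, then $\mathbb Ee^{S^2/(4\sigma^2)}\le\sqrt2$ (Wainwright, 2019, Theorem 2.6).
- Suppose $U_1,\dots,U_M$ are independent and $\mathbb Ee^{U_i^2/v}\le2$. Their average deviates from its mean by more than $C\sqrt{vu/M}$ with probability at most $2e^{-u}$ (Vershynin, 2018, Section 2.6).

Extend each agent's chain virtually by $\tau$ steps. Let $S=S_\varphi$, and let $S'$ be the same average over times $\tau,\dots,\tau+P-1$. Then $|S-S'|\le2\tau/P\le3L/m$.

Set $H(x)=\mathbb E_xe^{mS^2/16}\ge1$. Lemma 1(b), Jensen's inequality and the first fact give $\pi(H^2)\le\sqrt2$. Thus $\pi(H)\le2^{1/4}$ and $\operatorname{Var}_\pi H\le\sqrt2-1$. Chebyshev's inequality gives $\pi(K^\tau H>2)\le e^{-2L}$. By Lemma 1(c), the set
$$B=\{K^\tau H>2\}\cup\{|A\bar\varphi|>3L/m\}$$
has $\pi(B)\le2e^{-2L}$.

Let $I=1\{Y_0\notin B\}$. Under *every* initial law, $\mathbb Ee^{m(IS')^2/16}\le2$. Condition on $\mathcal F_{t-1}$, so that the agents are independent. Apply the second fact to $IS'$. For $I(S-S')$, use the better of Hoeffding's inequality and the deterministic bound. With probability at least $1-4e^{-u}$, the agents' average of $IS$ is within the claimed distance of its conditional mean $\nu_t(1_{B^c}A\bar\varphi)$.

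This average equals $\eta_t(\bar\varphi)$ unless an agent starts in $B$. By (1), that happens on $\mathcal E_t$ with probability at most $8Me^{-2L}$.

Finally, let $\psi$ be the centered version of $1_{B^c}A\bar\varphi$. The centering constant has absolute value $|\pi(1_BA\bar\varphi)|\le4e^{-2L}\le1/n$, so it is absorbed into the bound. ∎

## F Proof of Theorem 2

Let $B=\{|A_T\bar f|>3L/m\}$. Write $A_T\bar f=\psi+\psi'$, where $\psi$ and $\psi'$ are the centered versions of $1_{B^c}A_T\bar f$ and $1_BA_T\bar f$. Then $|\psi|\le6L/m$. By Lemma 1(c), $\|\psi'\|_2^2\le4e^{-2L}\le1/n$. We have
$$\eta_T(f)-\pi_T(f)=\xi_T(f)+\nu_T(\psi')+\nu_T(\psi).$$

On $\mathcal E_T$, the first term has second moment at most $8/n$ by (2). The second has second moment at most $4/n$ by Jensen's inequality and (1). Lemma 5, applied to $m\psi/(6L)$, bounds the third. The complement of $\mathcal E_T$ contributes at most $4\Pr(\mathcal E_T^c)\le1/n$. ∎

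## G Proof of Theorem 3

Apply Lemma 6 with $t=T$, $\varphi=f$ and $u=\log(8/\delta)$, and use $|\nu_T(\psi)|\le6L/m$. Together with Lemma 4, the failure probability is at most $\delta$. This proves the first claim.

For bounded weights, set $\varphi_0=f$. Given $\varphi_j$ with $|\varphi_j|\le1$, let $\psi_j$ be the function from Lemma 6 in round $T-j$. For $j<T$, set $\varphi_{j+1}=4g_{T-j}\psi_j$. This function has mean zero under $\pi_{T-j-1}$, and $|\varphi_{j+1}|\le24\kappa L/m\le1$. On $\mathcal E_T$,
$$|\nu_{T-j}(\psi_j)|\le\tfrac12|\eta_{T-j-1}(\varphi_{j+1})|,\qquad\nu_0(\psi_T)=0.$$

Use Lemma 6 with $u_j=j+\log(16/\delta)$. Since $m\ge L^2$, its bound is at most $C\sqrt{u_j/n}$. Hence
$$|\eta_T(f)-\pi_T(f)|\le C\sum_{j=0}^T2^{-j}\sqrt{u_j/n}\le C\sqrt{\log(2/\delta)/n}.$$
The failure probability is at most $\delta/4+\sum_j4e^{-u_j}+8M(T+1)e^{-2L}\le\delta$. ∎

## H Proof of Theorem 4

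Here Lemma 2 replaces the warm-start lemma. For $0\le t<T$, let $\psi_t=A_t(g_{t+1}-1)$, so that $\|\psi_t\|_2\le1/m$. Then
$$W_{t+1}-W_t=W_t\xi_t(g_{t+1})+W_t\nu_t(\psi_t).$$
The last term vanishes for $t=0$. For $t\ge1$, put
$$\varphi_t=g_t\psi_t,\qquad\varphi_t'=\varphi_t1\{|\psi_t|\le1\},\qquad\varphi_t''=\varphi_t-\varphi_t'.$$
Backtracking one round gives
$$W_t\nu_t(\psi_t)=W_{t-1}\xi_{t-1}(\varphi_t')+R_t,\qquad
R_t=W_{t-1}\big[\xi_{t-1}(\varphi_t'')+\nu_{t-1}(A_{t-1}\varphi_t)\big].$$

Under $\pi_{t-1}$, we have $\|\varphi_t'\|_2^2\le2$ and $\|\varphi_t''\|_1\le\pi_t(\psi_t^2)\le m^{-2}$. Theorem 1 with $j=2$ gives $\|A_{t-1}\varphi_t\|_1\le4\sqrt2/m^2$. Lemmas 2 and 3 now yield $\mathbb E|R_t|\le8/m^2$.

Let $\widetilde W_t=W_t1\{W_t\le2\}$, which is $\mathcal F_{t-1}$-measurable. For $\varphi\in L^2(\pi_t)$, Lemmas 1(a), 2 and 3 give
$$\mathbb E\big[\widetilde W_t^2\xi_t(\varphi)^2\big]\le\frac2M\mathbb E[W_t\nu_t(V_\varphi)]\le\frac{4\|\bar\varphi\|_2^2}n.$$
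The partial sums of $\widetilde W_t\xi_t(g_{t+1})$ and of $\widetilde W_{t-1}\xi_{t-1}(\varphi_t')$ are therefore martingales, with final second moments at most $4T/n$ and $8T/n$.

By Doob's and Markov's inequalities, both martingales stay in $[-\varepsilon/3,\varepsilon/3]$ and $\sum_t|R_t|\le\varepsilon/3$, except with probability at most
$$\frac{108T}{n\varepsilon^2}+\frac{24T}{m^2\varepsilon}.$$
On this event, suppose $W_s\le2$ for all $s<t$. Then $\widetilde W_s=W_s$ for those $s$, and the decomposition gives $|W_t-1|\le\varepsilon\le1$. Induction on $t$ completes the proof. ∎

## I Proof of Theorem 5

Round $0$ uses independent draws. Unless stated otherwise, later rounds use $K_t(x,\cdot)=(1-\gamma)\delta_x+\gamma\pi_t$. Each transition thus *refreshes* the state from $\pi_t$ with probability $\gamma$. Put $h=\lceil1/(2\gamma)\rceil$. Then $h\le P/2$ and $(1-\gamma)^{h-1}\ge1/2$.

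### I.1 Part (a)

Let every target be uniform on $\{0,1\}$, and let $f(x)=x$. Each final chain is marginally stationary. Its average has variance
$$\frac1{4P^2}\sum_{p,p'}(1-\gamma)^{|p-p'|}\ge\frac h{16P}\ge\frac1{32m}.$$
The chains are conditionally i.i.d., so their averages are nonnegatively correlated. The variance of $\eta_T(f)$ is therefore at least $1/(32mM)$. ∎

### I.2 Part (b)

**Construction.** Let $b_*=(m^{j-1}n)^{-q_j}$ and $p_*=b_*^{2^{-j}}$. Then $nb_*=r_j\le1$ and $1/n\le p_*\le1/m$. The last inequality is the hypothesis $n\ge m^{2^j-j}$. Set $D=\lceil\log_4(1/p_*)\rceil$, so that
$$2^{-j}\log_4n\le D\le1+\log_4n<16m.$$

On $\{0,\dots,D\}$, take $\pi_T(x)\propto4^{-x}$ and $f(x)=1\{x\ne0\}$. The final kernel $K_T$ moves up with probability $\gamma$ and down with probability $4\gamma$. It holds otherwise, including when a move would leave the space.

This kernel is reversible. It acts on the increments of a function by the $D\times D$ tridiagonal Toeplitz matrix with entries $(4\gamma,1-5\gamma,\gamma)$. Hence it preserves monotonicity, and its nontrivial eigenvalues are $1-5\gamma+4\gamma\cos(\pi i/(D+1))$ for $1\le i\le D$. These lie in $[0,1-\gamma]$, so Assumption 1 holds.

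Let $b=\pi_T(D)^{2^j}$, which lies in $[c_jb_*,b_*]$. Put $p_i=b^{2^{-i}}$ and $t_0=T-j\ge1$. Give state $D$ mass $b$ in rounds $t\le t_0$, and mass $p_i$ in round $t_0+i$. Distribute the remaining mass proportionally to $\pi_T$.

For $1\le i\le j$, the ratio $g_{t_0+i}$ equals $1/p_i$ at $D$ and is at most one elsewhere. Since $p_{i-1}=p_i^2$, Assumption 2 holds. Moreover,
$$\nu_{t_0+i}(D)\ge\tfrac12\min\{1,\ \eta_{t_0+i-1}(D)/p_i\}.\tag{6}$$

**A rare visit.** In round $t_0$, consider the first $\lfloor P/2\rfloor$ transitions of every chain. Each independently refreshes to $D$ with probability $\gamma b$. At least one does so with probability at least $nb/4$. Take the first such transition, ordered by chain and then by time. With probability at least $1/2$, the next $h-1$ transitions do not refresh. Thus
$$\Pr\big(\eta_{t_0}(D)\ge1/(2n)\big)\ge nb/8\ge c_jr_j.\tag{7}$$

**Amplification.** Define $y_i=n^{-1}m^{-(i-1)}b_*^{-(1-2^{-i})}$. Then $y_j=1$. For $2\le i\le j$,
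$$y_i/y_{i-1}=b_*^{-2^{-i}}/m\ge1/(mp_*)\ge1,$$
so every $y_i\le1$. If $j\ge2$, then $1/b_*\ge mn$, and hence $My_i\ge My_1\ge\sqrt M\ge1$.

On the event in (7), inequality (6) gives $\nu_{t_0+1}(D)\ge y_1/4$. Suppose $1\le i<j$ and $v=\nu_{t_0+i}(D)\ge a y_i$ for a constant $a\in(0,1]$. Count the chains that start at $D$ and do not refresh in their first $h-1$ transitions. Given the past, this count is binomial with mean $\mu\ge Mv/2\ge a/2$.

By the Paley–Zygmund inequality, the count is at least $\mu/2$ with probability at least $\mu/(4(1+\mu))\ge a/12$. In that case $\eta_{t_0+i}(D)\ge v/(8m)$, and (6) gives $\nu_{t_0+i+1}(D)\ge ay_{i+1}/16$. Iterating,
$$\Pr(\nu_T(D)\ge c_j)\ge c_jr_j.\tag{8}$$

**The last round.** We have $\pi_T(f)\le1/4$. For $p\le D/(16\gamma)$, a chain started at $D$ makes at most $D/4$ downward steps in expectation. Markov's inequality gives $K_T^pf(D)\ge3/4$. For all other $p$, monotonicity gives $K_T^pf(D)\ge\pi_T(f)$. Since $D/(16\gamma)<P$,
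$$A_T\bar f(D)\ge D/(32m).$$
Monotonicity, Lemma 1(a) and $\pi_T(0)\ge3/4$ also give $A_T\bar f(x)\ge A_T\bar f(0)\ge-2/m$ for every $x$.

On the event in (8), the conditional mean of the error is therefore
$$\nu_T(A_T\bar f)\ge\frac{c_jD}{32m}-\frac2m.$$
Since $n\ge m\ge C_j$, this is at least $c_j(\log n)/m$ after decreasing $c_j$. ∎

### I.3 Part (c)

Use the space $\{0,1\}$ and $b=1/(4nT)$. Since $C$ is large, $b^{1/4}\le1/4$. Give state $1$ mass $b$ in round $0$. From round $1$ onward, repeat the masses $b,b^{1/2},b^{1/4}$ for $J=\lfloor(T-1)/3\rfloor$ cycles, and then hold the target fixed. A change of mass from $p$ to $p'$ has $\chi^2$ divergence $(p-p')^2/(p(1-p))$, which is at most one in each case.

Let $\mathcal H$ be the event that no transition refreshes to state $1$ in the first round of any cycle. Then $\Pr(\mathcal H)\ge1-nTb=3/4$. Conditioning on $\mathcal H$ keeps the variables that drive the transitions independent. It only changes the kernel in those rounds: state $0$ becomes absorbing, and state $1$ holds with probability $(1-\gamma)/(1-\gamma b)$.

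Let $u_t$ be the density of $\mathbb E[W_t\nu_t\mid\mathcal H]$ with respect to $\pi_t$. As in Lemma 2, reweighting leaves this density unchanged, and local updates act on the measure by the averaged kernel. Suppose $u_t\le U$ at the start of a cycle, and put $U'=(1+2b)U$.

1. In the first round, the averaged holding probability at state $1$ is at most $2/m\le1/2$. The density becomes at most $U'(1-\frac12 1_{\{1\}})$.
2. In the second round, the averaged kernel is $\alpha\delta_x+(1-\alpha)\pi$, with $1/(2m)\le\alpha\le1/m$. The density becomes at most $U'(1-\frac\alpha2 1_{\{1\}})$.
3. In the third round, the density becomes at most $U'(1-\frac\alpha2(1-\alpha)b^{1/4})\le U'(1-b^{1/4}/(8m))$.

The other rounds do not increase the maximum of the density. Since $u_0=1$,
$$\mathbb E[W_T\mid\mathcal H]\le\exp\Big(2bJ-\frac{Jb^{1/4}}{8m}\Big)\le\frac16$$
when $T^3\ge Cm^4n$. By Markov's inequality, $\Pr(W_T\le1/2)\ge\frac34\cdot\frac23=\frac12$. ∎

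## J Proof of Corollaries 1 and 2

**Corollary 1.** Take $k=3$ in Theorem 2. We have $L^2m^{-2}r_1\le1/n$, and
$$\frac{L^2r_2}{m^2}=\Big(\frac{L^3}{m^5}\Big)^{2/3}\Big(\frac1n\Big)^{1/3},\qquad
\frac{L^2r_3}{m^2}\le\Big(\frac{L^3}{m^5}\Big)^{6/7}\Big(\frac1n\Big)^{1/7}.$$
Both are at most $1/n+L^3/m^5$, as is the remainder $L^2/m^5$. ∎

**Corollary 2.** Under the hypotheses, $L\asymp\log n\asymp\log m$, $m\ge64L$ and $m^{-k}\le r_1$. Theorem 2 gives the upper bound.

Taking logarithms shows that, for $i\ge2$, $r_i\ge r_{i-1}$ if and only if $n\ge m^{2^i-i}$. The maximum of $r_i$ is therefore attained at the largest $j$ with $n\ge m^{2^j-j}$. This index satisfies $j\le k<T$. Theorem 5(b) and conditional Jensen's inequality give $\mathcal R\ge c_kr_j(\log m)^2/m^2$. Theorem 5(a) gives $\mathcal R\ge1/(32n)$.

Finally, Corollary 1 gives $\mathcal R=O(1/n)$ when $M=O(m^4/\log^3m)$. Conversely,
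$$n\mathcal R\ge c_k\,n\,r_2\frac{\log^2m}{m^2}=c_k\Big(\frac{M\log^3m}{m^4}\Big)^{2/3},$$
so that condition is also necessary. ∎
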